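# THE MOMENT PROBLEM FOR CONVOLUTIONS OF PROBABILITIES CHOSEN FROM A DIRICHLET PRIOR

Claude

*Autonomous unpublished manuscript*

Suppose that $F$ is drawn from a Dirichlet prior whose parameter has, for large $|x|$, a density of exact order $(\log|x|)^b/x^2$, where $b\ge0$. Then $F$ has moments of all orders. We show that, almost surely, the normal location mixture of $F$ is determined by its moments if and only if $b\le3$, and that the $q$-fold convolution of $F$, for $q\ge2$, is determined by its moments if and only if $b\le(2^{q-1}+1)/(2^{q-1}-1)$. Both statements come from one integral test.

**1. Introduction.** Throughout, $\alpha$ is a finite nonzero measure on $\mathbb R$, $\alpha_0=\alpha/\alpha(\mathbb R)$, and $F$ is a random probability with the Dirichlet distribution $\mathscr D_\alpha$ of Ferguson (1973). A probability on $\mathbb R$ with moments of all orders is *determinate* if no other probability on $\mathbb R$ has the same moments, and *indeterminate* otherwise.

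Doss and Sellke (1982) proved that almost surely, for all large $t$,

$$F(t,\infty)\le\exp\left\{-\frac1{u(\log u)^2}\right\},\qquad u=\alpha_0(t,\infty),\tag{1}$$

with a similar bound on the left. They observed that a Cauchy prior guess therefore produces an $F$ with all moments finite. By Feigin and Tweedie (1989), the exact condition for this is

$$\int\log(1+|x|)\,d\alpha(x)<\infty,\tag{2}$$

which we assume from now on.

In the Cauchy case, (1) falls just short of exponential decay, which is where uniqueness in the moment problem becomes delicate. We ask whether the moments determine two distributions that are commonly built from $F$: the kernel mixture $F*K$ (Lo, 1984), and the distribution $F^{*q}$ of a sum of $q$ observations. It turns out that the Cauchy tail is critical, and that the exact boundary moves with $q$.

By a *kernel* we mean a nonrandom probability $K$ that has a nonzero absolutely continuous part and satisfies $K\{|x|>t\}\le\exp(-t^{1+\eta})$ for some $\eta>0$ and all large $t$. Normal distributions and compactly supported densities are kernels.

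THEOREM. *Let $r\ge1$ be an integer and let $\mu=F^{*r}*K$, where $K$ is either a kernel or $F$ itself. Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing and regularly varying, and put*

$$w(y)=\frac{\{yL(y)\}^{\kappa}}{L(y)},\qquad\kappa=2^{-r}.$$

(i) *If $\alpha\{|x|>t\}=O(L(\log t)/t)$ and $\int_1^\infty w(y)\,dy=\infty$, then $\mu$ is almost surely determinate.*

(ii) *If (2) holds, if $\alpha(dx)\ge cL(\log|x|)\,x^{-2}dx$ outside a bounded interval for some $c>0$, and if $\int_1^\infty w(y)\,dy<\infty$, then $\mu$ is almost surely indeterminate.*

The test is thus necessary and sufficient when $\alpha$ has a density of exact order $L(\log|x|)/x^2$ for large $|x|$. For $L(y)=y^b$, it says that $\mu$ is determinate if and only if

$$b\le b_r=\frac{2^r+1}{2^r-1}.\tag{3}$$

The critical values are $3,\ 5/3,\ 9/7,\ 17/15,\dots$.

The closest earlier work on convolutions is that of Berg (1985). Answering a question of Diaconis and Ylvisaker, he showed that the convolution of two determinate measures can be indeterminate. It follows from (3) that determinacy can hold up to any prescribed convolution power $q\ge2$ and fail from then on, and that this is the typical behavior under a suitable Dirichlet prior (Example 2). Later work on the tails of such priors, for instance Palacios Ramírez, de Carvalho and Gutiérrez (2022), concerns envelopes and tail indices.

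The usual tests for determinacy are those of Carleman and Krein; see Lin (2017) for a survey and Pedersen (1998) for extensions of Krein's test. Remark 1 shows that neither of the two classical tests locates the boundary (3). Our analytic tools are Cauchy transforms of annihilating measures and estimates of harmonic measure. They are standard in weighted polynomial approximation; see Koosis (1988), which includes Benedicks' results on systems of intervals, and Borichev and Sodin (1998) for discrete sets.

Informally, the exponent $2^{-r}$ arises as follows. Once the lightest atoms of $F$ are discarded, $\mu$ lives essentially on short intervals around sums of $r$ atoms. At distance $R$ from the origin, a window must contain about $\log R$ of these intervals before they control an analytic function across it. The sums form clusters at scales $d_1,\dots,d_r$ with $d_j^2/d_{j-1}$ constant, so that each convolution contributes a square root.

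**2. Determinacy when the integral diverges.** We use the gamma representation $F=\Gamma/\Gamma(\mathbb R)$ of Ferguson (1973). Here $\Gamma=\sum J_i\delta_{X_i}$, and the pairs $(X_i,J_i)$ form a Poisson process with intensity $\alpha\times\nu$, where $\nu(du)=e^{-u}du/u$. As in Doss and Sellke (1982),

$$s/e\le\nu[e^{-s},\infty)\le s+1,\qquad s\ge0.\tag{4}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Except in bounds on probabilities and expectations, they may depend on the sample. In this section the hypotheses of (i) are in force.

LEMMA 1. *Almost surely, $\sum_{J_i<e^{-S}}J_i\le e^{-S/2}$ for all large $S$, and*

$$\#\{i:|X_i|>t,\ J_i\ge e^{-S}\}\le C\left\{\frac{S\,L(\log t)}t+\log\log(St)\right\}\quad\text{for all }S,t\ge e.\tag{5}$$

PROOF. The sum of the $J_i$ below $e^{-n}$ has expectation at most $\alpha(\mathbb R)e^{-n}$. By the Borel–Cantelli lemma it is at most $e^{-(n+1)/2}$ for all large integers $n$, which gives the first assertion.

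A Poisson variable with mean $m$ exceeds $2m+v$ with probability at most $e^{-v}$. Apply this to the count in (5), with $t=e^j$, $S=e^l$ and $v=3\log(j+l)$ for integers $j,l\ge1$. Since $\sum_{j,l}(j+l)^{-3}<\infty$, (5) follows from (4), the Borel–Cantelli lemma and monotonicity. □

Fix a sample for which Lemma 1, (1) and the left-hand version of (1) hold. The rest of this section is deterministic. Choose $0<\delta\le1/(4r+4)$, small enough that $(1-\delta)(1+\eta)>1$ if $K$ is a kernel. Put $\varepsilon=\delta/400$.

LEMMA 2. *There is a $c_1\in(0,1/4]$ with the following property. Let $\beta>0$ be fixed, let $k$ be a sufficiently large integer, and let $k^{-\beta}\le W\le1$. Put*

$$R=e^k,\quad\Lambda=WL(k)+k,\quad h=c_1R\,\frac{(k\Lambda)^\kappa}{\Lambda},\quad S=Wh,\quad\rho=(r+1)R^{1-\delta}.$$

*Then there are finite sets $A,B\subset\mathbb R$, with $\#A\le R^{1/2}$, such that*

(a) *the set $E=A\cup\{x:\operatorname{dist}(x,B)\le\rho\}$ satisfies $\mu(E^c)\le Ce^{-S/2}$;*

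(b) *the points $x\in[R,2R]$ with $\#(B\cap[x-2h,x+2h])\le\varepsilon k$ have Lebesgue measure at least $R/2$.*

PROOF. Since $\Lambda\ge k$ and $\kappa\le1/2$, we have $S\le h\le c_1R$. Also, $R/S$ and $\Lambda$ are bounded by fixed powers of $k$.

Call $i$ *far* if $J_i\ge e^{-S}$ and $|X_i|>R^{1-\delta}$, and let

$$\sigma=\delta_0+\sum_{i\text{ far}}\delta_{X_i},\qquad B=\operatorname{supp}\sigma^{*r},\qquad A=\operatorname{supp}\sigma^{*(r+1)}.$$

Put $D=h\Lambda$. Then $SL(k)\le D$, and $D/R\ge c_1k^{2\kappa}\ge\log(2k)$ for large $k$. Hence (5) gives

$$\sigma\{|x|>t\}\le CD/t,\qquad e\le t\le R,\tag{6}$$

with $C$ independent of $c_1$. In particular $\sigma(\mathbb R)\le R^{2\delta}$ for large $k$, so $\#A\le R^{1/2}$.

Regard $\mu$ as the law of a sum of $r+1$ independent terms. Outside an event of probability $Ce^{-S/2}$, each term with law $F$ is either a far $X_i$ or at most $R^{1-\delta}$ in absolute value, and a term drawn from a kernel is of the second kind. If all $r+1$ terms are far, the sum is in $A$. Otherwise it is within $\rho$ of $B$. This proves (a).

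For $0\le j\le r$, define

$$V_j(x)=\frac{\sigma^{*j}[x-2h,x+2h]}{\varepsilon k},\qquad\ell_j=\int\min(1,V_j)\,dx,\qquad d_j=D(k\Lambda)^{-2^{-j}}.$$

Then $d_0=h/k$, $d_j^2=d_{j-1}D$, and $h\le d_1\le\dots\le d_r=c_1R$.

Let $j\ge1$, $4h\le t\le R$ and $|x|>t$. A sum of $j$ terms that lies within $2h$ of $x$ has a term exceeding $t/(2r)$ in absolute value. Therefore

$$V_j(x)\le j\sum_{i\text{ far},\ |X_i|>t/(2r)}V_{j-1}(x-X_i).$$

Since $\min(1,\cdot)$ is subadditive, (6) yields

$$\int_{|x|>t}\min(1,V_j)\,dx\le C\ell_{j-1}D/t.\tag{7}$$

We have $\ell_0\le4d_0/\varepsilon$. Taking $t=4d_j$ in (7) gives $\ell_j\le8d_j+C\ell_{j-1}D/d_j$, so $\ell_j\le Cd_j$ by induction.

Finally, take $j=r$ and $t=R$ in (7). The subset of $[R,2R]$ on which $V_r>1$ has measure at most $Cd_{r-1}D/R=Cc_1^2R$. This $C$ does not depend on $c_1$, so (b) holds if $c_1$ is small. □

Suppose now that $\mu$ is indeterminate. By a theorem of Riesz (1923), the polynomials are then not dense in $L^2((1+x^2)\mu)$. Multiplying a nonzero real function orthogonal to them by $1+x^2$ and using Hölder's inequality, we obtain a real $f$, of norm 1 in $L^{4/3}(\mu)$, such that $\tau=f\mu$ annihilates every polynomial. Note that $|\tau|(\cdot)\le\mu(\cdot)^{1/4}$. Let

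$$G(z)=\int\frac{d\tau(t)}{t-z},\qquad U(x)=-\log|G(x+i)|.$$

On $\operatorname{Im}z\ge1$, the function $G$ is bounded by 1, and it is not identically zero by Stieltjes inversion. Thus $U\ge0$, and Poisson's inequality for bounded analytic functions gives

$$\log|G(x+iv)|\le-\frac1\pi\int\frac{(v-1)\,U(t)}{(x-t)^2+(v-1)^2}\,dt,\qquad v>1.\tag{8}$$

Consequently the numbers

$$W_k=\int\frac{U(t)}{t^2+e^{2k}}\,dt$$

are finite and decrease to 0. We will show that they decrease too fast to remain positive.

We first need a crude lower bound. By (1), $F\{|x|>t\}\le\exp\{-t/(\log t)^C\}$ for large $t$. Integrating and using Minkowski's inequality, we find a constant $p$ such that $(\int t^{4n}d\mu)^{1/(4n)}\le n(\log n)^p$ for large $n$. Because $\tau$ annihilates polynomials, $G(z)=z^{-n}\int t^n(t-z)^{-1}d\tau(t)$, and so

$$|G(x+i)|\le\{n(\log n)^p/|x|\}^n.$$

The choice $n=\lfloor|x|/(\log|x|)^{p+1}\rfloor$ gives $U(x)\ge n$ for large $|x|$. Hence, for some $\beta>0$,

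$$W_k\ge k^{-\beta}\quad\text{for all large }k.\tag{9}$$

Apply Lemma 2 with $W=W_k$, and let $x_0$ be one of the points in (b). Let $\Delta$ be the open disc with center $x_0$ and radius $h$. Let $\omega$ be the harmonic measure in $\Delta$ of the closed boundary arc on which $\operatorname{Im}z\ge h/2$.

For $x+iv$ on this arc we have $v-1\ge h/3$ and $(x-t)^2+(v-1)^2\le19(t^2+R^2)$. So (8) gives $|G|\le e^{-S/180}$ there. Let $g$ be the Cauchy transform of the restriction of $\tau$ to $E$, and put $S'=S/200$. By (a), $|\tau|(E^c)\le Ce^{-S/8}$. Thus, for large $k$,

$$|G-g|\le e^{-S'}\ \text{ on }\operatorname{Im}z\ge1,\qquad|g|\le e^{-S'}\ \text{ on the arc.}\tag{10}$$

Let $A'$ and $B'$ be the parts of $A$ and $B$ in $[x_0-2h,x_0+2h]$. For $a\in A'\cup B'$, the function $\varphi_a(z)=\log(4h/|z-a|)$ is positive on $\overline\Delta$. Let $\Omega$ be what remains of $\Delta$ after removing the closed discs of radius $2\rho$ about the points of $B'$.

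Every point of $E\setminus A'$ is at distance at least $\min(\rho,h-\rho)\ge1$ from $\Omega$. Since $|\tau|(\mathbb R)\le1$, the function

$$\tilde g(z)=g(z)\prod_{a\in A'}\frac{z-a}{4h}$$

is analytic and bounded by 1 on $\overline\Omega$. On the circle of radius $2\rho$ about $a$, the function $\varphi_a$ equals $\lambda=\log(2h/\rho)$, and $\lambda\ge\delta k/2$ for large $k$. The maximum principle now gives

$$\log|\tilde g|\le-S'\omega+\frac{S'}\lambda\sum_{a\in B'}\varphi_a\quad\text{in }\Omega.$$

Indeed, the inequality holds on the arc by (10), and its right side is nonnegative on the rest of $\partial\Omega$.

It follows that, for $z=x+i$ with $|x-x_0|\le h/2$,

$$\log|g(z)|\le\Phi(z):=-S'\omega(z)+\frac{S'}\lambda\sum_{a\in B'}\varphi_a(z)+\sum_{a\in A'}\varphi_a(z).$$

This is true even if $z$ lies in a removed disc, because then $\Phi(z)\ge0$ while $|g(z)|\le1$. Since $\Phi\ge-S'$, (10) gives $U(x)\ge-\Phi(x+i)-\log2$.

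We average over $|x-x_0|\le h/2$. Since $\omega(x_0)=1/3$, Harnack's inequality gives $\omega(x+i)\ge1/21$. The average of each $\varphi_a(x+i)$ is at most $1+\log8<4$. Therefore, for large $k$,

$$\frac1h\int_{x_0-h/2}^{x_0+h/2}U(x)\,dx\ge\frac{S'}{21}-\frac{8\varepsilon S'}\delta-4R^{1/2}-\log2\ge\frac{S'}{40}.$$

Integration over the points $x_0$ in (b) shows that $\int_0^{3R}U\,dx\ge cSR$. On $[0,3R]$ we have $(t^2+R^2)^{-1}-(t^2+e^2R^2)^{-1}\ge cR^{-2}$, so $W_k-W_{k+1}\ge cS/R$. With $Z_k=W_kL(k)/k$, this reads

$$W_k-W_{k+1}\ge c\,W_k\,k^{2\kappa-1}(1+Z_k)^{\kappa-1}\quad\text{for all large }k.\tag{11}$$

Suppose that $Z_k\le1$ for some sufficiently large $k$. Since $L(2k)\le CL(k)$, we have $Z_j\le C$ for $k\le j\le2k$. Then (11) gives $W_{2k}\le W_k\exp(-ck^{2\kappa})$, and hence $Z_{2k}\le1$. Repeating the argument at $2k,4k,\dots$ contradicts (9).

So $Z_k>1$ for all large $k$, and (11) becomes $W_k-W_{k+1}\ge cW_k^\kappa w(k)$. By concavity,

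$$W_k^{1-\kappa}-W_{k+1}^{1-\kappa}\ge(1-\kappa)W_k^{-\kappa}(W_k-W_{k+1})\ge c\,w(k).$$

Thus $\sum w(k)<\infty$. As $w$ is regularly varying, this contradicts $\int_1^\infty w=\infty$, and (i) is proved.

**3. Indeterminacy when the integral converges.** Assume the hypotheses of (ii). We use Hamburger's criterion (Akhiezer, 1965, Chapter 2): $\mu$ is indeterminate if, for some nonreal $z$, the values $|P(z)|$ are bounded over all polynomials $P$ with $\int|P|^2d\mu\le1$.

We may write $\Gamma=\Gamma_0+\dots+\Gamma_r$, where the summands are independent gamma measures with parameter $\alpha/(r+1)$. Put $K_0=K$ if $K$ is a kernel, and $K_0=\Gamma_0$ if $K=F$. Then

$$\mu\ge c\,\Gamma_1*\dots*\Gamma_r*K_0.\tag{12}$$

The first $r$ factors will supply well separated atoms near every distant point. The last will supply interpolation nodes near each of these atoms.

LEMMA 3. *Almost surely there is an $a\ge1$ such that, for every integer $m\ge1$, the interval $[-a,a]$ contains intervals $I_1,\dots,I_m$ at mutual distances at least $1/(am)$, each with $K_0(I_l)\ge e^{-am}$.*

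PROOF. Let $\lambda=K$ if $K$ is a kernel, and $\lambda=\alpha/(r+1)$ otherwise. Then $\lambda$ dominates a positive multiple of Lebesgue measure on some bounded set of positive measure. Cut a fixed bounded interval containing this set into $N$ equal pieces. At least $cN$ of the pieces have $\lambda$-measure at least $c/N$.

If $K_0=\Gamma_0$, then by (4) each such piece has $K_0$-measure at least $e^{-N}$ with probability bounded away from 0, and these events are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, at least $c'N$ pieces have $K_0$-measure at least $e^{-N}$ for all large $N$. For a kernel this conclusion is immediate. Take $N=N_0m$ with $N_0$ large, and keep every second one of these pieces. □

For $|x|\ge e$, put

$$h=h(x)=|x|\,w(\log|x|),\qquad n=n(x)=\lceil\log|x|\rceil.$$

Since $w$ is regularly varying and integrable, we have $h(x)=o(|x|)$, $h(x)/n(x)\to\infty$, and

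$$\int_{|x|>e}\frac{h(x)}{x^2}\,dx<\infty.\tag{13}$$

LEMMA 4. *There is a random function $S(x)\ge0$, defined for $|x|\ge T_0$, with the following properties almost surely. First, $\int_{|x|>T_0}S(x)x^{-2}dx<\infty$. Second, for every such $x$ the measure $\Gamma_1*\dots*\Gamma_r$ has atoms $p_1<\dots<p_n$ in $[x-11h,x+11h]$, at mutual distances at least $h/n$, each of mass at least $e^{-S(x)}$.*

PROOF. Take $T_0$ large and nonrandom. Put $y=\log|x|$ and

$$d_j=hL(y)\{yL(y)\}^{-2^{-j}},\qquad0\le j\le r.$$

Then $h/y=d_0\le\dots\le d_r=|x|$ and $d_j^2=d_{j-1}hL(y)$. Also $\log d_j\ge y/2$, so that $L(\log d_j)\ge cL(y)$.

We approximate a target $\xi$ with $d_r\le|\xi|\le2d_r$ in $r$ steps, starting from $\xi_r=\xi$. Given $\xi_j$ with $d_j\le|\xi_j|\le2d_j$, consider the interval

$$\xi_j+\operatorname{sign}(\xi_j)\,[d_{j-1},2d_{j-1}].$$

Let $Y_j$ be the location of the Poisson point of $\Gamma_j$ in this interval with the largest mass $J$. Put $s_j=\log^+(1/J)$ and $\xi_{j-1}=\xi_j-Y_j$. Then $d_{j-1}\le|\xi_{j-1}|\le2d_{j-1}$. Almost surely each $\Gamma_j$ charges every sufficiently distant open interval, so the construction works for all $x$ and $\xi$ at once.

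The interval used at step $j$ lies in $\{d_j\le|t|\le4d_j\}$. Its $\alpha$-measure is therefore at least $cL(y)d_{j-1}/d_j^2=c/h$. Since $\xi_j$ is independent of $\Gamma_j$, (4) gives $\Pr(s_j>s)\le e^{-cs/h}$. Thus $Y_1+\dots+Y_r$ lies within $2d_0$ of $\xi$ and is an atom of $\Gamma_1*\dots*\Gamma_r$ of mass at least $e^{-s(\xi)}$, where $s(\xi)=\sum s_j$ has expectation at most $Ch$.

Apply this to the $2n$ targets $x+5ld_0\operatorname{sign}(x)$, $1\le l\le2n$. The resulting atoms lie within $11h$ of $x$ and are at least $d_0\ge h/n$ apart. Define $S(x)$ as $1/n$ times the sum of the $2n$ values $s(\xi)$. At least $n$ of those values are at most $S(x)$.

Finally, $S$ is jointly measurable in $x$ and the sample, and $\mathbb ES(x)\le Ch(x)$. The integrability assertion follows from (13) and Fubini's theorem. □

Fix a sample for which Lemmas 3 and 4 hold and all moments of $\mu$ are finite.

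LEMMA 5. *There are constants $\vartheta\in(0,1)$, $C$ and $T_1$ such that the following holds. If $Q$ is a polynomial with $\int|Q|^2d\mu\le2$, if $|x|\ge T_1$ and $M\ge0$, and if $|Q|\le e^M$ on the disc $|z-x|\le48h$, then*

$$\log|Q(x)|\le\vartheta M+S(x)+C\log|x|.$$

PROOF. Take $T_1\ge T_0$ so large that $a\le h/(4n)$ and $h\le|x|$ whenever $|x|\ge T_1$. Let $m\ge1$, put $N=nm$, and number the intervals of Lemma 3 from left to right. By (12), each interval $p_j+I_l$ contains a point $z_{jl}$ with

$$|Q(z_{jl})|^2\le Ce^{S(x)+am}.$$

These $N$ nodes lie within $12h$ of $x$. They satisfy

$$|z_{jl}-z_{jl'}|\ge\frac{|l-l'|}{am},\qquad|z_{jl}-z_{j'l'}|\ge\frac{|j-j'|\,h}{2n}.$$

Now $\prod_{l'\ne l}|l-l'|\ge(m-1)!/2^{m-1}\ge\{m/(2e)\}^{m-1}$, and likewise for the index $j$. So the product of the distances from any node to the others is at least

$$(2ea)^{-(m-1)}\{h/(4e)\}^{N-m}.$$

Each Lagrange basis polynomial is therefore bounded at $x$ by $(48e)^N(2eah)^{m-1}$. This is at most $e^{CN}$, because $h\le e^n$. Hence the polynomial interpolating $Q$ at the nodes is bounded at $x$ by $e^{S(x)+C_1N}$, where $C_1>0$ does not depend on $x$, $m$ or $Q$.

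With $\Pi(z)=\prod_{j,l}(z-z_{jl})$, the interpolation error at $x$ is

$$\frac1{2\pi i}\oint_{|z-x|=48h}\frac{\Pi(x)}{\Pi(z)}\,\frac{Q(z)}{z-x}\,dz.$$

On this circle $|\Pi(x)/\Pi(z)|\le3^{-N}$. Consequently

$$|Q(x)|\le e^{S(x)+C_1N}+e^{M-N}.$$

Choose $m$ so that $M/(C_1+1)\le N\le M/(C_1+1)+n$. The lemma follows with $\vartheta=C_1/(C_1+1)$. □

Now let $P$ be a polynomial with $\int|P|^2d\mu\le1$. Write $1+|P|^2=|Q|^2$ on $\mathbb R$, where the polynomial $Q$ has all its zeros in the open lower half-plane, and put $u=\log|Q|$. In the upper half-plane, $u$ is the Poisson integral of its nonnegative boundary values, and $\log|P|\le u$ there.

By the position of the zeros, $u(z)\le u(\operatorname{Re}z+iv)$ whenever $|\operatorname{Im}z|\le v$. Harnack's inequality then gives

$$\max_{|z-x|\le t}u(z)\le\frac{v+t}{v-t}\,u(x+iv),\qquad x\in\mathbb R,\quad0<t<v.\tag{14}$$

Choose $\varepsilon\in(0,1/4)$ so small that

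$$\vartheta':=\vartheta(1+\varepsilon)\{(1+2\varepsilon)^3+\varepsilon\}<1.$$

Let $H(x)=48(1+2/\varepsilon)h(x)$. By (14) and Lemma 5,

$$u(x)\le\vartheta(1+\varepsilon)\,u(x+iH(x))+S(x)+C\log|x|,\qquad|x|\ge T_1.\tag{15}$$

We claim that if $T\ge T_1$ is large enough, then for all real $t$ and all $v>0$,

$$\frac1\pi\int_{|x|>T}\frac{H(x)}{(x-t)^2+H(x)^2}\cdot\frac{v^2+t^2}{v^2+x^2}\,dx\le(1+2\varepsilon)^3+\varepsilon.\tag{16}$$

Where $|x-t|<\varepsilon|x|$, the second factor is at most $(1+\varepsilon)^2$. In this range $H(x)/H(t)$ lies between $(1+2\varepsilon)^{-1}$ and $1+2\varepsilon$, by the regular variation of $w$. The first factor is then at most $(1+2\varepsilon)H(t)/\{(x-t)^2+H(t)^2\}$. So this range contributes at most $(1+2\varepsilon)^3$.

Where $|x-t|\ge\varepsilon|x|$, the second factor is at most $(x^2+t^2)/x^2\le C_\varepsilon(x-t)^2/x^2$. This range contributes at most $C_\varepsilon\int_{|x|>T}H(x)x^{-2}dx$, which is less than $\varepsilon$ for large $T$ by (13). This proves (16).

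Fix such a $T$ and let $v\ge2T$. In the formula

$$u(iv)=\frac1\pi\int\frac{v\,u(x)}{v^2+x^2}\,dx,$$

the interval $[-T,T]$ contributes at most $(2T/v)\,u(iv)$, by (14). On its complement, insert (15), write $u(x+iH(x))$ as a Poisson integral, and use (16) and Lemma 4. The result is

$$u(iv)\le(\vartheta'+2T/v)\,u(iv)+Cv,$$

where $\vartheta'$, $T$ and $C$ do not depend on $P$. Fix $v$ with $\vartheta'+2T/v<1$. Then $u(iv)$, and with it $|P(iv)|$, is bounded independently of $P$. By Hamburger's criterion $\mu$ is indeterminate, and (ii) is proved.

EXAMPLE 1. Let $\alpha_0$ be Student's distribution with $d>0$ degrees of freedom. If $d\ge1$, part (i) applies with $L=1$. If $d<1$, part (ii) applies with $L(y)=y^4$. Thus the normal mixture of $F$, and each $F^{*q}$ with $q\ge2$, is almost surely determinate if $d\ge1$ and almost surely indeterminate if $d<1$. The Cauchy distribution is the heaviest member of the family for which the moments suffice.

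EXAMPLE 2. Fix $q\ge2$, and let $\alpha$ have density $\{\log(e+|x|)\}^b/(1+x^2)$ with $b=b_{q-1}$. The sequence (3) is strictly decreasing. So, almost surely,

$$F,\ F^{*2},\dots,F^{*q}\ \text{ are determinate, while }\ F^{*(q+1)},\ F^{*(q+2)},\dots\ \text{ are indeterminate.}$$

Only the statement about $F$ itself needs comment. If $F'$ has the same moments as $F$, the determinacy of $F*F$ gives $F'*F'=F'*F=F*F$. The difference of the characteristic functions of $F$ and $F'$ then has square zero.

REMARK 1. Let $\alpha$ have the density of Example 2, now with any $b>1$. Carleman's sufficient condition for determinacy is $\sum_n(\int x^{2n}d\mu)^{-1/(2n)}=\infty$. It fails almost surely for each $\mu$ in the theorem. Indeed, by Minkowski's inequality it would pass to all convolution powers of $\mu$. These are again covered by the theorem, and they are eventually indeterminate because $b_r\downarrow1$.

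Krein's sufficient condition for indeterminacy of a density $f$ is $\int(1+x^2)^{-1}\log f(x)\,dx>-\infty$. It cannot apply to the discrete measures $F^{*q}$, and it fails for the standard normal mixture of $F$ whatever the value of $b$. To see this, note that by Lemma 1 at most $(\log R)^C$ points with $J_i\ge e^{-R}$ lie outside $[-R/2,R/2]$. The mixture density is at most $Ce^{-R/2}$ at every point of $[R,2R]$ farther than $\sqrt R$ from them, so the integral diverges. For the normal mixture, then, both classical tests are silent for all $b>1$, while the answer changes at $b=3$.

REMARK 2. Adding finitely many point masses to $\alpha$ affects neither set of hypotheses. The theorem therefore holds unchanged under the posterior distribution of $F$ given a finite sample from $F$.

REMARK 3. Part (i) needs no regularity of $\alpha$ beyond the tail bound. Part (ii) needs a lower bound on the density in both tails. We make no claim about parameters that satisfy neither hypothesis, such as a very heavy-tailed $\alpha$ carried by a half-line.
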